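# Every Privacy Profile Is Log-Concave up to a Factor of Two in Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

The privacy profiles of log-concave additive noise are the infinitely divisible elements under T-convolution, the operation that governs group privacy. Many standard profiles are not of this form. We determine how far from this form a profile can be. For every nontrivial profile there is a log-concave noise that is at least as private at sensitivity one and at most as private at sensitivity two. The factor two is optimal. For profiles that imply pure $\epsilon$-differential privacy, the optimal factor is $(2/\epsilon)\log((1+e^\epsilon)/2)$, and randomized response is a worst case. We also show that the $m$-fold T-convolution of any profile lies between the profiles of a single log-concave noise at sensitivities $m-2$ and $m+2$, for all $m$. This identifies all limits of group privacy guarantees, with a rate that does not depend on the profile.

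## 1 Introduction

A privacy profile (Balle et al. (2020)) records all the $(\epsilon,\delta)$ differential privacy (DP) guarantees that a mechanism provides. A tradeoff function (Dong et al. (2022)) records the same information through the error probabilities of an attacker. In *Privacy Profiles under Tradeoff Composition*, Glasserman shows that composing tradeoff functions amounts to taking the *T-convolution* of profiles. A guarantee $\delta$ for individuals thus gives the guarantee $\delta^{\bullet m}$, its $m$-fold T-convolution, for groups of size $m$.

The T-convolution is simplest for additive noise with a log-concave density, where it adds sensitivities. Conversely, every nondegenerate one-parameter semigroup comes from such noise. Awan & Dong (2022) prove this for symmetric tradeoff functions and Tehranchi (2020) for option prices; see also Cherny & Filipović (2011). Log-concave noise has further advantages. Its likelihood ratios are monotone, and independent copies of an even log-concave noise keep its guarantee for vector queries of the same $\ell_1$ sensitivity (Awan & Dong (2022), Theorem 4.3).

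Exact log-concavity is restrictive, however. Proposition 3.6 of Awan & Dong (2022) rules it out for pure DP and for everything built from pure DP by composition and subsampling. The canonical noise of Awan & Vadhan (2023) matches any symmetric tradeoff function, and Awan & Ramasethu (2024) show that it is nearly optimal, but it is generally not log-concave.

We ask how far an arbitrary profile can be from a log-concave one. We measure the gap in units of sensitivity, so that the comparison holds at every $\epsilon$, however small the corresponding $\delta$.

Our main result is that the gap is at most a factor of two. Through Blackwell's theorem, it can be stated as follows. For any distinct probability measures $P,Q$ that are not mutually singular, there is a log-concave random variable $Z$ such that $(P,Q)$ is a post-processing of $(Z,Z+2)$, and $(Z,Z+1)$ is a post-processing of $(P,Q)$. The proof studies the log-concave noise of shortest support that meets a truncated guarantee. We show that its tradeoff function touches the target at least once in every unit interval of test thresholds.

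The closest earlier results that we know concern particular families. Dong et al. (2022) show that the group guarantees of pure DP converge to those of Laplace noise, and Geng et al. (2020) calibrate truncated Laplace noise to $(\epsilon,\delta)$-DP. Chen et al. (2026) find a different factor of two, in conversions between Gaussian DP and zero-concentrated DP. Pandey et al. (2025) study infinite divisibility under composition of mechanisms, which is a different operation. Exact compositional roots of convex functions are a classical topic in iteration theory; see, e.g., Kuczma (1980).

Our contributions are as follows:

- We bound every nontrivial profile between the profiles of one log-concave noise at sensitivities one and two (Theorem 1), and we find the optimal factor under pure $\epsilon$-DP for every $\epsilon$ (Theorem 2).
- We give a single regular, symmetric profile for which the factor two is needed at every group size, if the noise must satisfy the individual guarantee (Theorem 3).
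- Without that requirement, we show that the gap is at most two units of sensitivity, whatever the group size (Theorem 4).

Section 2 fixes notation. Section 3 treats individual guarantees, Section 4 treats groups, and Section 5 concludes. Supporting proofs are in the appendices.

## 2 Preliminaries: Privacy Profiles and Log-Concave Noise

The privacy profile and tradeoff function of a pair $(P,Q)$ are
$$\delta(K)=\sup_A\{Q(A)-KP(A)\},\qquad T(\alpha)=\inf\{1-\mathbb E_Q[\phi]:\mathbb E_P[\phi]\le 1-\alpha\},$$
for $K\ge0$ and $\alpha\in[0,1]$, where $\phi$ ranges over tests. The usual DP parameter is $\epsilon=\log K$. The tradeoff functions are the continuous, convex, increasing maps of $[0,1]$ to itself with $T(\alpha)\le\alpha$. The relation
$$\delta(K)=\sup_\alpha\{1-T(\alpha)-K(1-\alpha)\}\tag{1}$$
is an order-reversing bijection between tradeoff functions and profiles (Dong et al. (2022), Zhu et al. (2022)). By Glasserman's Theorem 1, it carries composition to the T-convolution
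$$\delta_1\bullet\delta_2(K)=\inf_{\eta\ge0}\{\delta_1(\eta)+\eta\,\delta_2(K/\eta)\}.$$
In particular, $\delta^{\bullet m}$ corresponds to the $m$th iterate $T^m$.

We use three properties of a profile.

- It is *nontrivial* if $T$ is neither the identity nor zero. Convexity then gives $T(\alpha)<\alpha$ on $(0,1)$.
- It is *regular* if $P$ and $Q$ are mutually absolutely continuous. Equivalently, $T(1)=1$ and $T>0$ on $(0,1]$ (Glasserman, Propositions 1 and 3).
- It is *symmetric* if it equals $\hat\delta$, the profile of $(Q,P)$. Equivalently, $E=\{(\alpha,\beta)\in[0,1]^2:\beta\ge T(\alpha)\}$ is invariant under $(\alpha,\beta)\mapsto(1-\beta,1-\alpha)$.

Let $Z$ have a log-concave density $f$, not necessarily of full support, with cdf $F$ and quantile function $q$. For $y\ge0$, write $\delta_f(\cdot,y)$ for the profile of $(Z,Z+y)$. By the Neyman–Pearson lemma, its tradeoff function is
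$$S_y(\alpha)=F(q(\alpha)-y),\qquad 0<\alpha<1.$$
Hence $\delta_f(\cdot,y_1)\bullet\delta_f(\cdot,y_2)=\delta_f(\cdot,y_1+y_2)$.

Let $\mathcal H$ be the set of positive concave functions on $(0,1)$. The map $f\mapsto h=f\circ q$ is a bijection from log-concave densities with median zero onto $\mathcal H$, and $q(\alpha)=\int_{1/2}^\alpha dx/h(x)$ (Bobkov (1996), Proposition A.1). The density is even exactly when $h(x)=h(1-x)$.

We put $w=1/h$. For an interval $J$, we write $w(J)$ for the integral of $w$ over $J$, and similarly for other functions. Given $T$, let
$$I_\alpha=[T(\alpha),\alpha].$$
For $\alpha\in(0,1)$ and $y>0$, the formula for $S_y$ gives
$$S_y(\alpha)\le T(\alpha)\iff w(I_\alpha)\le y.\tag{2}$$
If $T(\alpha)>0$, then (2) also holds with both inequalities reversed.

## 3 Log-Concave Bounds on a Privacy Profile

### 3.1 The Factor of Two

**Theorem 1.** *For every nontrivial privacy profile $\delta$, with tradeoff function $T$, there is a log-concave density $f$ such that*
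$$\delta_f(K,1)\le\delta(K)\le\delta_f(K,2),\qquad K\ge0,\tag{3}$$
*and*
$$\text{for each }\alpha\in(0,1),\text{ some }u\in[S_1(\alpha),\alpha]\text{ has }S_1(u)=T(u).\tag{4}$$
*If $\delta$ is symmetric, $f$ can be taken even. If $\delta$ is regular, $f$ is positive on $\mathbb R$.*

The shape of $f$ must depend on $\delta$. For example, no nontrivial Gaussian profile lies below a pure DP profile, and no Laplace profile lies above a nontrivial Gaussian profile.

### 3.2 The Noise of Shortest Support

We first suppose that
$$x_0:=\max\{\alpha:T(\alpha)=0\}\in(0,1)\quad\text{and}\quad T(1)<1.\tag{5}$$
Bounded noise can then meet the guarantee. The length of the support is $w([0,1])$, so we consider the problem
$$\text{minimize } w([0,1])\text{ over }h\in\mathcal H,\quad\text{subject to } w(I_y)\ge1\text{ for all }y\in[x_0,1].\tag{6}$$
Given a minimizer, call $y\in[x_0,1]$ *tight* if $w(I_y)=1$.

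**Lemma 1.** *Problem (6) has a minimizer. For any minimizer $h$, the tight points form a nonempty closed set. Moreover, if $\tilde h\in\mathcal H$, the function $\sigma=1/\tilde h-1/h$ is integrable, and $\sigma(I_y)\ge0$ for all tight $y$, then $\sigma([0,1])\ge0$.*

Fix a minimizer $h$. We will show that the intervals $I_y$ with $y$ tight cover $[0,1]$. The idea is that $h$ could be raised on any uncovered gap, which would shorten the support. To do this while keeping $h$ concave, we may have to rearrange $h$ next to the gap. The following definition describes rearrangements that cost nothing.

**Definition 1.** *Let $u<1$ be tight. An affine function $L$ is a* continuation at $u$ *if $L\ge h$ on $[u,1)$, the slope of $L$ is at least $h'_-(u)$, and there is $h_L\in\mathcal H$, equal to $L$ on $[u,1)$, for which $\sigma_L=1/h_L-1/h$ is integrable, vanishes on $(0,T(u))$, and satisfies*
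$$\sigma_L([0,y])\ge0\ \text{ for } y\le u,\qquad \sigma_L([0,u])=0.\tag{7}$$

These conditions imply $\sigma_L(I_y)=\sigma_L([0,y])\ge0$ for $y\le u$. The tangent
$$L_0(x)=h(u)+h'_-(u)(x-u)$$
is always a continuation, with $h_{L_0}=h$ on $(0,u]$. The next lemma supplies higher ones when the tangent gains nothing.

**Lemma 2.** *Let $u<1$ be tight. Suppose that $h=L_0$ on some interval $(u,u+\eta)$ containing no tight point. Then there is a continuous family $L_s$, $0\le s\le1$, of continuations at $u$, starting from $L_0$, with $L_1>L_0$ on $[u,1)$.*

The reflection $x\mapsto1-x$ carries the intervals $I_y$, $y\in[x_0,1]$, to the corresponding intervals for $\hat\delta$, whose tradeoff function also satisfies (5). Definition 1 and Lemma 2 therefore have mirror images. At a tight $v>x_0$, they provide lines $R$ and functions $h_R$ equal to $R$ on $(0,T(v)]$. These start from the tangent $R_0$ to $h$ at $T(v)$ with slope $h'_+(T(v))$.

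**Proposition 1.** *The points $x_0$ and $1$ are tight. If $u<v$ are tight and no point between them is tight, then $T(v)\le u$.*

*Proof.* Suppose the largest tight point $u$ is less than $1$. Take $L=L_0$ if $h\ne L_0$ somewhere on $(u,1)$, and otherwise take $L=L_1$ from Lemma 2. Then $\sigma_L(I_y)\ge0$ for all tight $y$, while $\sigma_L([0,1])=\sigma_L([u,1])<0$. This contradicts Lemma 1. So $1$ is tight, and by reflection so is $x_0$.

Now let $u<v$ be as in the statement, and suppose that $u<r:=T(v)$. We claim that there are a point $z\in[u,r]$, a continuation $L$ at $u$, and a mirror continuation $R$ at $v$, such that
$$L(z)=R(z)>h(z).\tag{8}$$
The difference $L_0-R_0$ is nonpositive at $u$ and nonnegative at $r$, so it vanishes at some $z_0\in[u,r]$. If $L_0(z_0)>h(z_0)$, then (8) holds. Otherwise, concavity gives $h=L_0$ on $[u,z_0]$ and $h=R_0$ on $[z_0,r]$, and there are two cases.

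- If $L_0=R_0$, then Lemma 2 applies at both ends. At the midpoint $z$ of $[u,r]$, each of $L_s(z)$ and $R_s(z)$ takes all values slightly above $h(z)$. This gives (8).
- If $L_0\ne R_0$, we may assume by reflection that $z_0>u$, so Lemma 2 applies at $u$. For $z$ slightly below $z_0$, we have $h(z)=L_0(z)<R_0(z)<L_1(z)$. Some $s$ then has $L_s(z)=R_0(z)$, which gives (8).

Let $\tilde h$ equal $h_L$ on $(0,z]$ and $h_R$ on $[z,1)$. The slope of $L$ is at least $h'_-(u)$, and the slope of $R$ is at most $h'_+(r)\le h'_-(u)$. Hence $\tilde h\in\mathcal H$.

Put $\sigma=1/\tilde h-1/h$. For tight $y$, the interval $I_y$ lies in $[0,u]$ or in $[r,1]$, so $\sigma(I_y)\ge0$. By (7) and its mirror image, $\sigma([0,u])=\sigma([r,1])=0$. On $[u,r]$ we have $\tilde h\ge h$, with strict inequality near $z$. Thus $\sigma([0,1])<0$, contradicting Lemma 1. $\square$

*Proof of Theorem 1.* First assume (5), and let $f$ correspond to a minimizer of (6). The constraints give $S_1\ge T$.

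For $\alpha<x_0$, we have $w(I_\alpha)\le w(I_{x_0})=1$, so $S_1(\alpha)=0=T(\alpha)$. For $x_0\le\alpha<1$, let $u\le\alpha\le v$ be the nearest tight points. Proposition 1 gives $T(v)\le u$, so
$$I_\alpha\subseteq I_u\cup I_v\quad\text{and}\quad[u,\alpha]\subseteq I_v.$$
The first inclusion gives $w(I_\alpha)\le2$, and hence $S_2(\alpha)\le T(\alpha)$ by (2). The second gives $S_1(\alpha)\le u$, and $S_1(u)=T(u)$ because $u$ is tight. This proves (3) and (4).

If $\delta$ is symmetric, then $h(1-\cdot)$ is also a minimizer. So is the harmonic mean of $h$ and $h(1-\cdot)$, which is concave (Appendix A) and yields an even density.

For general $T$, set
$$T_n(\alpha)=\big(T((\alpha-1/n)^+)-1/n\big)^+.$$
These tradeoff functions converge uniformly to $T$ and satisfy (5) for large $n$. The region above $T_n$ is the preimage of $E$ under $(\alpha,\beta)\mapsto((\alpha-1/n)^+,\min\{\beta+1/n,1\})$. This map commutes with $(\alpha,\beta)\mapsto(1-\beta,1-\alpha)$, so $T_n$ is symmetric if $T$ is.

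Apply the first part to each $T_n$. Lemma 3 in Appendix A gives a subsequential limit $f$ that satisfies (3) and is even in the symmetric case. For (4), fix $\alpha$ and take a limit point $u\in[S_1(\alpha),\alpha]$ of the contact points for the $T_n$. If $u>0$, locally uniform convergence gives $S_1(u)=T(u)$. If $u=0$, both sides vanish.

Finally, if $\delta$ is regular, then $S_1\ge T$ is positive on $(0,1]$ and $S_1(1)=1$. These force $q(0+)=-\infty$ and $q(1-)=\infty$. $\square$

### 3.3 Pure Differential Privacy

The contact property (4) gives a smaller factor when likelihood ratios are bounded. For $\epsilon>0$, define
$$c(\epsilon)=\frac2\epsilon\log\frac{1+e^\epsilon}{2}=1+\frac2\epsilon\log\cosh\frac\epsilon2.$$
Then $c(\epsilon)<\min\{2,1+\epsilon/4\}$, and $c(\epsilon)\to2$ as $\epsilon\to\infty$.

**Theorem 2.** *(i) If $\delta$ is nontrivial and $\delta(e^\epsilon)=\hat\delta(e^\epsilon)=0$, then the density in Theorem 1 satisfies*
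$$\delta_f(\cdot,1)\le\delta\le\delta_f(\cdot,c(\epsilon)).$$
*(ii) Let $\delta$ be the profile of randomized response that reports the true bit with probability $p=e^\epsilon/(1+e^\epsilon)$. If a log-concave $f$ satisfies $\delta_f(\cdot,1)\le\delta\le\delta_f(\cdot,y)$, then $y\ge c(\epsilon)$.*

In particular, the constant in Theorem 1 is optimal.

**Example:** (Compositions of pure mechanisms). Take any nontrivial guarantee built from pure DP mechanisms by composition and subsampling, with total budget $\epsilon=1$. As noted in the introduction, it has no exact log-concave representation. By Theorem 2, it lies between the profiles of one log-concave noise at sensitivities $1$ and $c(1)<1.25$.

## 4 Group Privacy

### 4.1 Noise That Satisfies the Individual Guarantee

The T-convolution is increasing in each argument, so (3) implies
$$\delta_f(\cdot,m)\le\delta^{\bullet m}\le\delta_f(\cdot,2m),\qquad m\ge1.\tag{9}$$
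This bounds the accuracy lost by insisting on log-concave noise.

**Corollary 1.** *Let $\delta$ be symmetric and nontrivial, and let $Z$ have the even density of Theorem 1. If the profile of $(Z',Z'+1)$ is at most $\delta$, then*
$$\mathbb P(|Z|>k)\le\mathbb P(|Z'|\ge k/2),\qquad k=1,2,\dots$$

*Proof.* At $K=1$, a profile is the total variation distance. By (9) and the group privacy bound of Dong et al. (2022),
$$\mathbb P(|Z|\le k)=\delta_f(1,2k)\ge\delta^{\bullet k}(1)\ge\mathrm{TV}(Z',Z'+k)\ge\mathbb P(|Z'|<k/2).$$
The last step uses the event $(k/2,\infty)$, as in Lemma 3 of Awan & Ramasethu (2024). $\square$

One might expect the factor in (9) to shrink for large groups. The next result shows that it need not. Let $N$ be integer valued, with $\mathbb P(N=k)$ proportional to $\exp(-e^{k^2})$. Let $\delta_*$ be the profile of $(N,N+1)$, which is regular and symmetric, and put $x_k=\mathbb P(N\le-k)$.

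**Theorem 3.** *Let $f$ be log-concave, and suppose that $\delta_f(\cdot,a)\le\delta_*^{\bullet j}$ for some $a>0$ and $j\ge2$. Then*
$$\liminf_{k\to\infty}\frac{-q(x_k)}{k}\ge\frac{a}{j-1}.\tag{10}$$
*If also $\delta_*^{\bullet n}\le\delta_f(\cdot,b)$, then $b/a\ge n/(j-1)$.*

Take $\delta=\delta_*^{\bullet2}$, with $a=1$, $j=2$, and $n=2m$. Every log-concave noise that satisfies $\delta$ at sensitivity one then needs sensitivity at least $2m$ to dominate $\delta^{\bullet m}$. So (9) is sharp for all $m$ at once.

The same profile shows that the factor in Corollary 1 is sharp. Its canonical noise has a cdf $G$ with $G(t-1)=T(G(t))$ (Awan & Vadhan (2023)), and so has $x_k$-quantile $-k/2+O(1)$. By (10), every log-concave noise with the same guarantee has $x_k$-quantile at most $-(1-o(1))k$.

### 4.2 An Additive Bound

If we want only to describe the group guarantees, we can drop the requirement $\delta_f(\cdot,1)\le\delta$. The gap then stays bounded as the group grows.

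**Theorem 4.** *For every nontrivial privacy profile $\delta$, there is a log-concave density $g$, even if $\delta$ is symmetric, such that*
$$\delta_g(K,(m-2)^+)\le\delta^{\bullet m}(K)\le\delta_g(K,m+2),\qquad K\ge0,\ m\ge1.\tag{11}$$
*Consequently, for $K\ge1$ and $m\ge3$,*
$$|\delta^{\bullet m}(K)-\delta_g(K,m)|\le\frac{2K}{m-2}.\tag{12}$$

The constant $2$ in (11) cannot be replaced by any $c<1$. To see this, apply Theorem 3 with $j=2$, $a=2-c$, and $b=n+c$, and let $n\to\infty$. Even if the density may depend on $m$, Theorem 3 with $j=n=m$ shows that the two sensitivities must have ratio at least $m/(m-1)$ for $\delta_*$. The optimal factor for $m$-fold T-convolutions is therefore $1+\Theta(1/m)$.

### 4.3 Limits and Infinite Divisibility

Awan & Dong (2022) and Glasserman define infinite divisibility by membership in a continuous semigroup. Theorem 4 shows that approximate roots suffice, with no consistency required between roots of different orders.

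**Corollary 2.** *For a nontrivial privacy profile $\delta$, the following are equivalent:*

*(i) $\delta=\delta_f(\cdot,1)$ for a log-concave density $f$;*

*(ii) $\delta$ has an $m$th root under T-convolution for infinitely many $m$;*

*(iii) $\delta$ is a pointwise limit of profiles $\delta_n^{\bullet m_n}$ with $m_n\to\infty$.*

*Proof.* The roots $\delta_f(\cdot,1/m)$ show that (i) implies (ii), and (ii) clearly implies (iii). Under (iii), the tradeoff functions $T_n^{m_n}$ converge to $T$ on $[0,1)$ (Glasserman, Lemma 9), so $\delta_n$ is nontrivial for large $n$. Divide the noise that Theorem 4 gives for $\delta_n$ by $m_n$. Its tradeoff functions satisfy $S^n_{1+2/m_n}\le T_n^{m_n}\le S^n_{1-2/m_n}$. Lemma 3 then gives a log-concave limit with $S_1=T$. $\square$

## 5 Concluding Remarks

Log-concave noise represents only special privacy profiles exactly, but it represents every nontrivial profile within a factor of two in sensitivity. This factor is optimal, as is its refinement under pure DP. For group privacy, a single log-concave noise describes every group size up to two members. We have shown only that the best additive constant lies in $[1,2]$, and its exact value remains open.

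## A Background Results

A weighted harmonic mean is concave and increasing in its positive arguments. Hence the set $\{1/h:h\in\mathcal H\}$ is a convex cone.

Every $h\in\mathcal H$, with $M=\sup h$, satisfies
$$M\min\{x,1-x\}\le h(x)\le M.\tag{13}$$
Uniformly bounded concave functions are equicontinuous on compact subintervals. So a sequence in $\mathcal H$ whose suprema stay bounded away from $0$ and $\infty$ has a subsequence converging locally uniformly to a member of $\mathcal H$.

**Lemma 3.** *Let tradeoff functions $T_n$ converge pointwise on $(0,1)$ to a nontrivial tradeoff function $T$. Suppose $h_n\in\mathcal H$ has tradeoff functions $S^n_y$ with $S^n_{b_n}\le T_n\le S^n_{a_n}$, where $a_n\to a>0$ and $b_n\to b<\infty$. Then, along a subsequence, $h_n\to h\in\mathcal H$ and $S^n_{y_n}\to S_y$ locally uniformly on $(0,1)$ whenever $y_n\to y$. In particular, $S_b\le T\le S_a$.*

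*Proof.* Choose $\alpha$ with $0<T(\alpha)<\alpha<1$. By (2), $a_n\le w_n([T_n(\alpha),\alpha])\le b_n$ for large $n$. By (13), $\sup h_n$ is then bounded away from $0$ and $\infty$. Along a subsequence, $h_n\to h\in\mathcal H$, and so $q_n\to q$, locally uniformly. The distributions converge weakly, and $F$ is continuous, so $F_n\to F$ uniformly. The claims follow from $S^n_y(\alpha)=F_n(q_n(\alpha)-y)$, and extend to the endpoints by continuity. $\square$

## B Omitted Proofs from Section 3

*Proof of Lemma 1.* The constant function $h=\min_{y\in[x_0,1]}(y-T(y))>0$ is feasible. Along a minimizing sequence, $\sup h_n\ge1/w_n([0,1])$ is bounded below. It is bounded above by (13) and the constraint at any one $y\in(x_0,1)$. A locally uniform limit $h\in\mathcal H$ satisfies the constraints on $(x_0,1)$, and by Fatou's lemma its objective is at most the infimum. Since $w$ is integrable, $y\mapsto w(I_y)$ is continuous, so the constraints also hold at the endpoints.

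For any minimizer, the tight set is closed by continuity. It is nonempty, since otherwise we could scale $w$ down.

Now let $\sigma$ be as in the statement, and fix $\gamma>0$. The set $\{y:\sigma(I_y)\le-\gamma\}$ is compact and contains no tight point. For small $\eta>0$, we therefore have
$$w(I_y)+\eta\,\sigma(I_y)\ge1-\eta\gamma\quad\text{for all }y\in[x_0,1].$$
By Appendix A, $(w+\eta\sigma)/(1-\eta\gamma)$ is the reciprocal of a member of $\mathcal H$, and so it is feasible. Minimality gives $\sigma([0,1])\ge-\gamma\,w([0,1])$. Let $\gamma\downarrow0$. $\square$

*Proof of Lemma 2.* Suppose first that $h$ is not affine on $(T(u),u]$. Choose $c_1\in(T(u),u)$ such that $h$ is not affine on $[c_1,u]$. For $c\in[c_1,u)$, the graph of $h$ over $[c,u]$ lies between its chord and its right tangent at $c$. There is therefore a unique line $L^c$ through $(c,h(c))$, with slope between those of the chord and the tangent, such that
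$$\int_c^u\frac{dx}{L^c(x)}=w([c,u]).$$
The slope of the chord is at least $h'_-(u)$, so $L^c\ge L_0\ge h$ on $[u,1)$. For $c=c_1$, the line is strictly steeper than the chord, so $L^{c_1}>L_0$ on $[u,1)$.

The function equal to $h$ on $(0,c]$ and to $L^c$ on $[c,1)$ is in $\mathcal H$. The difference $h-L^c$ is concave and vanishes at $c$, so on $[c,u]$ it is first nonnegative and then nonpositive. Thus $\sigma_{L^c}([0,y])$ first increases in $y$ and then decreases to zero at $y=u$, which gives (7).

The line $L^c$ depends continuously on $c$. It tends to $L_0$ as $c\uparrow u$, because both bounds on its slope tend to $h'_-(u)$. Reparameterizing gives the required family.

Suppose next that $h$ is affine on $(T(u),u]$, so that $h=L_0$ on $(T(u),u+\eta)$. We show that $u=x_0$. If $u>x_0$, then $S_1$ is differentiable at $u$, and $S_1\ge T$ with equality at $u$. Any supporting line $\ell$ of $T$ at $u$ is then the tangent of $S_1$. For $\alpha\in[u,u+\eta)$, the value $S_1(\alpha)$ solves $\int_{S_1(\alpha)}^\alpha dx/L_0(x)=1$, and so it is affine in $\alpha$. On this interval, $S_1=\ell\le T\le S_1$. All its points are therefore tight, contrary to assumption.

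Hence $u=x_0$ and $h=L_0$ on $(0,u]$. Integrability of $w$ gives $L_0(0)>0$. Let $L_s$ be the line that is positive on $[0,u]$ and satisfies
$$L_s(0)=(1-s/2)L_0(0),\qquad\int_0^u\frac{dx}{L_s(x)}=w([0,u]).$$
It exists uniquely and is continuous in $s$, because the integral decreases continuously and strictly from $\infty$ to $0$ as $L_s(u)$ runs over $(0,\infty)$. For $s>0$, it crosses $L_0$ from below inside $(0,u)$. Taking $h_{L_s}=L_s$ on $(0,1)$ gives the required family. $\square$

*Proof of Theorem 2.* In both parts, $\delta_f(\cdot,1)\le\delta$ implies that $f$ is positive on $\mathbb R$ and that $|\log f(z)-\log f(z-1)|\le\epsilon$. Since $\log f$ is concave, it is $\epsilon$-Lipschitz.

(i) Fix $t\in\mathbb R$, and define $\gamma\ge0$ by $T(F(t))=F(t-1-\gamma)$. We must show that $1+\gamma\le c(\epsilon)$.

The set of $z$ with $T(F(z))=F(z-1)$ is closed, and by (4) it meets every closed interval of length one. It therefore contains points $t_0\le t\le t_1$ with $t_1-t_0\le1$. At $F(t_i)$, a supporting line of $T$ must be tangent to $S_1$, so it has slope $f(t_i-1)/f(t_i)$. Hence
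$$\frac{F(t-1-\gamma)-F(t_i-1)}{f(t_i-1)}\ge\frac{F(t)-F(t_i)}{f(t_i)},\qquad i=0,1.$$
Put $s=t-t_0$ and $r=t_1-t$. The case $i=0$ shows that $s\ge\gamma$. Applying the Lipschitz bound on $\log f$ to the two inequalities gives
$$e^{\epsilon(s-\gamma)}-1\ge1-e^{-\epsilon s},\qquad e^{\epsilon r}-1\ge1-e^{-\epsilon(r+\gamma)}.$$
These can be rewritten as
$$\cosh(\epsilon(s-\gamma/2))\ge e^{\epsilon\gamma/2},\qquad\cosh(\epsilon(r+\gamma/2))\ge e^{\epsilon\gamma/2}.$$
The numbers $s-\gamma/2$ and $r+\gamma/2$ are nonnegative and sum to at most one, so one of them is at most $1/2$. Thus $e^{\epsilon\gamma/2}\le\cosh(\epsilon/2)$, as required.

(ii) Integrating the Lipschitz bound gives $f\le\epsilon\min\{F,1-F\}$, that is, $h(x)\le\epsilon\min\{x,1-x\}$. Randomized response has $T(p)=1-p$, so (2) gives
$$y\ge w([1-p,p])\ge\frac2\epsilon\log\frac1{2(1-p)}=c(\epsilon).\qquad\square$$

## C Omitted Proofs from Section 4

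*Proof of Theorem 3.* Write $p_k=\mathbb P(N=k)$, and let $U$ be the tradeoff function of $\delta_*$. The sequence $p_k$ is log-concave, so $U$ linearly interpolates the values $U(x_k)=x_{k+1}$. Thus $U^j$ has slope $p_{k+j-1}/p_{k-1}$ on $[x_k,x_{k-1}]$. For all large $k$, we have $x_k\le2p_k$, $2x_k\le x_{k-1}$, and $p_{k-1}\le1/2$, and therefore
$$U^j(2x_k)\ge x_k\,\frac{p_{k+j-1}}{p_{k-1}}\ge x_k\,x_{k+j-1}.\tag{14}$$

Put $s_k=-\log x_k$, so that $s_k/s_{k+1}\to0$. The cdf of a log-concave density is log-concave, so $\rho(s)=-q(e^{-s})$ is increasing and concave. Let $\Delta_k=\rho(s_{k+1})-\rho(s_k)$. From $S_a\ge U^j$ and (14), and then from concavity,
$$a\le\rho(s_{k+j-1}+s_k)-\rho(s_k-\log2)\le\sum_{i=k}^{k+j-2}\Delta_i+\frac{s_k\,\Delta_{k+j-2}}{s_{k+j-1}-s_{k+j-2}}+\frac{(\log2)\,\Delta_{k-1}}{s_k-s_{k-1}}.$$
Because $j\ge2$, the coefficients of $\Delta_{k+j-2}$ and $\Delta_{k-1}$ in the last two terms tend to zero. Given $\eta>0$, choose $k_0$ beyond which (14) holds and both coefficients are at most $\eta$. Summing over $k_0\le k\le l$ gives
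$$a(l-k_0)\le(j-1+2\eta)\big(\rho(s_{l+j-1})-\rho(s_{k_0-1})\big).$$
This proves (10).

If $S_b\le U^n$, then $\rho(s_{k+n})-\rho(s_k)\le b$ for all $k$. Hence $\limsup_k\rho(s_k)/k\le b/n$, and the second claim follows from (10). $\square$

*Proof of Theorem 4.* We build a discrete distribution from an orbit of $T$ and then interpolate it. For symmetric $T$, this distribution is the discrete canonical noise of Awan & Ramasethu (2024).

Let $a_0\in(0,1)$ solve $T(a_0)=1-a_0$. Define
$$a_{k-1}=T(a_k)\ \ (k\le0),\qquad a_{k+1}=\max\{\alpha:T(\alpha)\le a_k\}\ \ (k\ge0).$$
Then $T(a_k)\le a_{k-1}$ for all $k$, with equality when $a_k<1$. Since $T$ has no fixed point in $(0,1)$, the sequence increases from $0$ to $1$. So $p_k=a_k-a_{k-1}$ is a probability mass function. Its support is an interval of integers containing $-1$, $0$, and $1$.

For $k$ in the support, $p_{k-1}/p_k$ equals the slope of the chord of $T$ over $[a_{k-1},a_k]$ if $a_k<1$, and is at least that slope if $a_k=1$. These ratios therefore increase, so $p$ is log-concave. If $\delta$ is symmetric, the invariance of $E$ gives $a_{-1-k}=1-a_k$ by induction, and so $p_{-k}=p_k$.

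Interpolate $\log p_k$ linearly on the convex hull of the support, exponentiate, and normalize. This gives a log-concave density $g$, which is even in the symmetric case. Let $G$ be its cdf. The mass of $[k-1,k]$ is proportional to
$$\mu_k=\int_0^1p_{k-1}^{\theta}\,p_k^{1-\theta}\,d\theta.$$
Both $\mu_k$ and $\mu_{k+1}$ vanish when $p_k=0$. On the support of $p$, the ratio $\mu_k/p_k$ increases in $k$ and the ratio $\mu_{k+1}/p_k$ decreases. Likelihood ratio order implies stochastic order, so
$$G(k)\le a_k\le G(k+1)\quad\text{for all }k.\tag{15}$$

Given $\alpha\in(0,1)$, choose $k$ with $a_{k-1}\le\alpha\le a_k$. Then $k-1\le G^{-1}(\alpha)\le k+1$ by (15). Writing $S_y$ for the tradeoff functions of $g$, we get
$$S_{m+2}(\alpha)\le G(k-1-m)\le a_{k-1-m}=T^m(a_{k-1})\le T^m(\alpha),$$
and, for $m\ge2$,
$$T^m(\alpha)\le a_{k-m}\le G(k+1-m)\le S_{m-2}(\alpha).$$
For $m=1$, we have $T\le S_0$ trivially. This proves (11).

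For (12), let $A_s=\{z:g(z)>s\}$, which is an interval of length at most $1/s$. Then
$$1-\delta_g(K,y)=\int\min\{g(z-y),Kg(z)\}\,dz=\int_0^\infty\big|(A_s+y)\cap A_{s/K}\big|\,ds.$$
The last integrand is $1$-Lipschitz in $y$. For $K\ge1$ we have $A_s\subseteq A_{s/K}$, so the integrand vanishes when $s\ge K/y$. Hence
$$\delta_g(K,y')-\delta_g(K,y)\le K(y'-y)/y,\qquad 0<y<y'.$$
Applying this to $(y,y')=(m-2,m)$ and $(m,m+2)$ in (11) gives (12). $\square$

## References

J. Awan and J. Dong. Log-concave and multivariate canonical noise distributions for differential privacy. *NeurIPS*, 2022. arXiv:2206.04572.

J. Awan and A. Ramasethu. Optimizing noise for $f$-differential privacy via anti-concentration and stochastic dominance. *Journal of Machine Learning Research*, 2024. arXiv:2308.08343.

J. Awan and S. Vadhan. Canonical noise distributions and private hypothesis tests. *Annals of Statistics*, 2023.

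B. Balle, G. Barthe, and M. Gaboardi. Privacy profiles and amplification by subsampling. *Journal of Privacy and Confidentiality*, 2020.

S. Bobkov. Extremal properties of half-spaces for log-concave distributions. *Annals of Probability*, 1996.

Y.-W. Chen, A. Pandey, and J. Awan. Optimal conversion from zero-concentrated to Gaussian differential privacy. arXiv:2611.01218, 2026.

A. Cherny and D. Filipović. Concave distortion semigroups. Preprint, 2011.

J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society B*, 2022.

Q. Geng, W. Ding, R. Guo, and S. Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. *AISTATS*, 2020.

P. Glasserman. Privacy profiles under tradeoff composition. https://openreview.net/forum?id=gRvKjXWacu.

M. Kuczma. Regular fractional iteration of convex functions. *Annales Polonici Mathematici*, 38:95–100, 1980.

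A. Pandey, A. Maleki, and S. Kulkarni. Infinitely divisible privacy and beyond I: resolution of the $s^2=2k$ conjecture. arXiv:2512.00734, 2025.

M. R. Tehranchi. A Black–Scholes inequality: applications and generalisations. *Finance and Stochastics*, 2020.

Y. Zhu, J. Dong, and Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. *AISTATS*, 2022.
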